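\documentclass[3p,fleqn]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{A randomized sweep iteration for large saddle-point problems that needs fewer scalar products than Chebyshev acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For singular saddle-point problems with positive definite $(1,1)$ block, constraint preconditioning is a fixed-point iteration with an $r\times r$ matrix $C$ on the null space of the constraints. We present a randomized sweep method for this iteration. One unit of work is $r$ scalar products $h^TCx$, which is the cost of one matrix-vector product when $C$ is stored as a dense matrix. All results are for sufficiently large $r$. For every $C$ with $\|C\|_2\le q<1$, the root-mean-square convergence factor per unit can be brought arbitrarily close to the root $\gamma_*$ of $q^2\int_0^1\gamma_*^{-2s}ds=1$. As $q\to1$, this doubles the rate of convergence. We prove that $\gamma_*$ is optimal in the worst case among all adaptive randomized algorithms that use a bounded number of partial products $V^TCx$. If $C$ is symmetric or skew-symmetric, the convergence factor can be made strictly smaller than the Chebyshev factor. Hence the conjugate gradient method and Widlund's method are not worst-case optimal for this measure of work. For condition numbers at least $400$, or relative skew-symmetric parts bounded by $\rho\ge10$, the rate improves by at least five percent.
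\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Consider a consistent saddle-point problem
\begin{equation}\label{sp}
A\begin{pmatrix}u\\v\end{pmatrix}:=\begin{pmatrix}W&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},
\quad\text{with preconditioner}\quad M=\begin{pmatrix}P&B^T\\-B&0\end{pmatrix}.
\end{equation}
Here $W,P\in\R^{n\times n}$ are positive definite but need not be symmetric, and $B\in\R^{m\times n}$ has arbitrary rank. The case $B=0$ is an ordinary positive definite system. We write $H$ and $S$ for the symmetric and skew-symmetric parts of $W$, $P_H$ for the symmetric part of $P$, and $\|\cdot\|$ for the Euclidean or spectral norm.

The general constraint preconditioning (GCP) iteration of Yang, Zhang and Wu \cite{YZW} adds $M^\dag$ times the residual to the current iterate. They found convergent parameter ranges for the choice $P=\omega H$ of Golub and Wathen \cite{GW}, and for the choice $P=\omega^{-1}(I+\omega L_s)(I+\omega U_s)$ of Botchev and Golub \cite{BG}, where $L_s$ and $U_s$ are the triangular parts of $S$. In both ranges,
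\begin{equation}\label{q}
q:=\|P_H^{-1/2}(P-W)P_H^{-1/2}\|<1 .
\end{equation}
The second choice sweeps through $S$ row by row, in the expectation that a sweep achieves more than a product with the whole matrix. The subject of this work is how much a sweep can achieve.

We first remove the constraints. Let $r=n-\mathrm{rank}(B)$, let the columns of $Z\in\R^{n\times r}$ span $\mathrm{null}(B)$ with $Z^TP_HZ=I$, and put $u_0=-B^\dag g$. Both $A$ and $M$ have range $\R^n\times\mathrm{range}(B)$. Therefore a GCP step $(u,v)\mapsto(u^+,v^+)$ satisfies $Pu^++B^Tv^+=(P-W)u+f$ and $-Bu^+=g$. After the first step we may write $u=u_0+Zx$, and the iteration becomes
\begin{equation}\label{red}
x^+=Cx+c,\qquad C=(Z^TPZ)^{-1}Z^T(P-W)Z,\quad c=(Z^TPZ)^{-1}Z^T(f-Wu_0).
\end{equation}
Its fixed point is $x_*=(I-C)^{-1}c$. The Euclidean error of $x$ equals the $P_H$-norm error of $u$, and $v=(B^T)^\dag(f-Wu)$ converges at least as fast as $u$. Since $Z^TPZ-I$ is skew-symmetric, $\|(Z^TPZ)^{-1}\|\le1$. Three cases are of interest.
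\begin{enumerate}
\item[(a)] If \eqref{q} holds, then $\|C\|\le q$.
\item[(b)] If $P=H$ and $\|H^{-1/2}SH^{-1/2}\|\le\rho$, then $C^T=-C$ and $\|C\|\le\rho$. We put $\mu=\rho/(1+\sqrt{1+\rho^2})$.
\item[(c)] If $W$ and $P$ are symmetric, the ratio of the extreme eigenvalues of $P^{-1}W$ is at most $\kappa$, and $P$ is suitably scaled, then $C^T=C$ and $\|C\|\le(\kappa-1)/(\kappa+1)$. We put $\mu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{enumerate}
When $r$ is large compared with the number of steps, the best worst-case convergence factor of Krylov subspace methods based on $C$ is $q$ in case (a), and the Chebyshev factor $\mu$ in cases (b) and (c). It is attained by \eqref{red}, by Widlund's method and by conjugate gradients, respectively; see \cite{GV,Gr,Wi}.

Traub and Wo\'zniakowski \cite{TW} raised the question of whether other linear information about the matrix can be better than Krylov information. For whole matrix-vector products, optimality up to constant factors was proved for deterministic algorithms by Chou \cite{Ch} and Nemirovsky \cite{Ne}. For randomized algorithms and bounded condition number it was proved recently by Derezi\'nski, Epperly and Meyer \cite{DEM}; see also Shamir \cite{Sh}. These bounds do not cover sweeps, in which different rows are multiplied by different vectors. Sweeps are known to gain a factor two for consistently ordered and two-cyclic matrices \cite{Yo,GV}. Accelerated coordinate descent gains when the mean eigenvalue is much smaller than the largest one \cite{LS}. For general positive definite matrices, the bounds for randomly reordered SOR \cite{OZ} do not reach the Chebyshev rate.

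We measure work in scalar products $h^TCx$, in the spirit of Rabin \cite{Ra}, and call $r$ of them one \emph{unit}. Each is one scalar product with $P-W$, and a whole product $Cx$ costs one unit. We construct a randomized sweep (RS) method and prove the following for sufficiently large $r$, with no assumption on the pattern or the eigenvalue distribution of $C$.
\begin{itemize}
\item In case (a), the RS method attains every root-mean-square convergence factor per unit above the number $\gamma_*(q)$ defined by
\begin{equation}\label{gs}
q^2\int_0^1\gamma_*^{-2s}\,ds=1 .
\end{equation}
One has $q^2<\gamma_*<q$, and $\log\gamma_*/\log q\to2$ as $q\to1$.
\item No adaptive randomized algorithm that uses a bounded number of partial products $V^TCx$ has a smaller worst-case factor on the class $\|C\|\le q$.
\item In cases (b) and (c), the RS method attains a factor strictly smaller than $\mu$, for every $\rho>0$ and $\kappa>1$. It attains $\mu^{1.05}$ if $\rho\ge10$ or $\kappa\ge400$.
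\end{itemize}
In particular, Krylov information is not worst-case optimal, even for symmetric positive definite systems. If $C$ is stored as a dense matrix, the method needs $O(r^2\log r)$ operations once and then $2r^2+O(r)$ operations per unit, so the gain in rate also holds in arithmetic. We claim no such saving for sparse matrices, and we do not estimate how large $r$ must be.

Several ingredients come from other subjects. The memory term of the method is a form of the Onsager correction of approximate message passing \cite{DMM,Ta}. We choose it by the trace-free principle of Ma and Ping \cite{MP}, and sequential updates were used in that setting in \cite{MKTZ}. The fast random change of basis and the moment computation follow ideas of \cite{AC,AF,DLS}. The lower bound uses Gaussian conditioning as in \cite{CMW} and a Haar-distributed instance as in \cite{DEM}.

Section \ref{sec:2} defines the RS method and reduces its convergence to three conditions on a scalar function $w$. Section \ref{sec:3} chooses $w$ in cases (a)--(c). The lower bound is proved in Section \ref{sec:4}, and Section \ref{sec:5} contains concluding remarks.

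\section{Convergence properties}\label{sec:2}
The parameters of the method are a number of colors $p\ge2$, a cycle length $k$ divisible by $p$, and a real power series $w(z)=\sum_{t\ge1}w_tz^t$. Let $\U$ be the set of $p$th roots of unity, let $\tau(Y)=\mathrm{tr}(Y)/r$, and put
\begin{equation}\label{defs}
\beta(z)=\sum_{t\ge0}\beta_tz^t=\frac{1-z^p}{p(1-z)},\qquad R(z)=(I-w(z)C)^{-1},\qquad a(z)=\sum_{t\ge0}a_tz^t=\frac{\tau(CR(z))}{\tau(R(z))}.
\end{equation}
Since $R(0)=I$, the coefficients $a_0,\dots,a_{k-1}$ are polynomials in $\tau(C),\dots,\tau(C^k)$.

\medskip\noindent\textbf{The RS method.}
\emph{Preparation.} Let $Q=U\Pi\Sigma$. Here $U$ is the orthogonal discrete cosine transform, so that $|U_{ij}|\le\sqrt{2/r}$, $\Pi$ is a uniformly random permutation matrix, and $\Sigma$ is a diagonal matrix of independent random signs. Replace $C$, $c$, $x$ by $QCQ^T$, $Qc$, $Qx$. Compute the entries $(C^j)_{11}$, $j\le k$, with $k$ products. Let $\tilde a_t$ be the value of $a_t$ obtained by using $(C^j)_{11}$ in place of $\tau(C^j)$.

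\emph{Cycle.} Given $x^{(j)}$, compute $\hat c=c-(I-C)x^{(j)}$. Give the indices $i=1,\dots,r$ new independent uniform colors $\chi_i\in\mathbb Z_p$. Let $\Lambda_t$ be the diagonal projector onto the indices with $\chi_i\equiv t\pmod p$. For $t=0,\dots,k-1$ compute
\begin{equation}\label{rs}
x_t=\beta_t\hat c+\sum_{l=1}^tw_ly_{t-l},\qquad h_t=\sum_{l=0}^t\tilde a_lx_{t-l},\qquad y_t=h_t+p\Lambda_t(Cx_t-h_t),
\end{equation}
and set $x^{(j+1)}=x^{(j)}+\sum_{t<k}x_t$.

\medskip
Step $t$ uses only the rows of $C$ of one color. Hence a cycle costs exactly $k/p+1$ units, together with $O(k^2r)$ operations on vectors.

We call $\gamma$ \emph{attainable} on a class $\mathcal C$ of real square matrices if there are $p$, $w$, $k$ and $r_0$ with the following property. For each $C\in\mathcal C$ of order $r\ge r_0$, with probability at least $1-1/r$ the matrix $Q$ is such that
\begin{equation}\label{att}
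\big(\E\|x^{(j)}-x_*\|^2\big)^{1/2}\le\gamma^{\,j(k/p+1)}\|x^{(0)}-x_*\|\quad\text{for all } c,\ x^{(0)}\text{ and } j .
\end{equation}
The expectation is over the colors, and the exponent is the number of units spent in the cycles.

In the rest of this section we assume that three conditions hold for some $\nu>1$.
\begin{enumerate}
\item The function $w$ has real coefficients and is analytic near the disc $|z|\le\nu$. Moreover $w(0)=0$, $w(1)=1$ and $w(\zeta)=0$ for $\zeta\in\U\setminus\{1\}$.
\item There are a constant $K$ and a continuous function $F$ from this disc to $[0,1)$ such that, for all $C\in\mathcal C$ and $|z|\le\nu$, the matrix $R(z)$ exists and
\[
\|C\|\le K,\qquad\|R(z)\|\le K,\qquad\min_{\theta\in\mathbb C}\|I-\theta(I-w(z)C)\|^2\le F(z).
\]
\item $\sum_{\zeta\in\U}F(\zeta z)<1$ for $|z|=\nu$.
\end{enumerate}
These conditions are not affected by the orthogonal change of basis. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ with $p,w,k,K$ fixed, and are uniform over $\mathcal C$.

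\subsection{The random change of basis}
Put $\delta_r=r^{-1/2}\log^2r$. We call $C$ \emph{flat} if all entries of $Y-\tau(Y)I$ have modulus at most $\delta_r$ for each $Y=(C^i)^TC^j$ with $0\le i,j\le k$.

\begin{lemma}\label{flat}
If $\|C\|\le K$ and $r$ is sufficiently large, then $QCQ^T$ is flat with probability at least $1-1/r$.
\end{lemma}
\emph{Proof}. Fix one of the matrices $Y$. With a random permutation $\pi$ and random signs $\varepsilon_i$,
\[
(QYQ^T)_{ll'}=\sum_{i,j}\varepsilon_i\varepsilon_jU_{l\pi(i)}Y_{ij}U_{l'\pi(j)} .
\]
For fixed $\pi$, the matrix of this quadratic form has Frobenius norm at most $2\|Y\|/\sqrt r$. By the Hanson--Wright inequality \cite{RV}, the form is within $\delta_r/2$ of its mean $\sum_iY_{ii}U_{l\pi(i)}U_{l'\pi(i)}$, except with probability $2\exp(-c_0\log^2r)$, where $c_0>0$ depends only on $k$ and $K$.

The expectation of this mean over $\pi$ is $\tau(Y)$ if $l=l'$ and zero otherwise. A transposition changes the mean by at most $8\|Y\|/r$. Azuma's inequality, applied by revealing $\pi(1),\pi(2),\dots$ in turn, bounds the probability of a deviation above $\delta_r/2$ by $2\exp(-c_0\log^4r)$, after decreasing $c_0$. A union bound over $(k+1)^2r^2$ entries completes the proof. $\Box$

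From now on $C$ is a fixed flat matrix.

\subsection{The second moment of one cycle}
The error after a cycle depends linearly on the error before it. We may therefore take $x^{(j)}=0$ and $\hat c=c$. Flatness gives $\tilde a_t=a_t+O(\delta_r)$. The recursion \eqref{rs} has $k$ steps and all its operators have norm $O(1)$. So replacing $\tilde a_t$ by $a_t$ changes the output by $o(1)\|c\|$, and we make this replacement.

Put $D_t=p\Lambda_t-I$, $s_t=Cx_t-h_t$ and $\eta_t=D_ts_t$, so that $y_t=Cx_t+\eta_t$. Continue the recursion for all $t\ge0$. As formal power series,
\[
x=R(\beta c+w\eta),\qquad s=(C-aI)x=\beta(C-aI)Rc+T\eta ,
\]
where the identity $wCR=R-I$ gives
\begin{equation}\label{T}
T=w(C-aI)R=\frac{R}{\tau(R)}-I .
\end{equation}
Thus $T(0)=0$, and every coefficient of $T$ has trace zero. This is the reason for the choice of $a$. Repeated substitution yields $x=\sum_{j\ge0}x^{[j]}$, where
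\begin{equation}\label{lev}
\begin{split}
&s^{[0]}=\beta(C-aI)Rc,\qquad\eta^{[j]}_t=D_ts^{[j]}_t,\qquad s^{[j+1]}=T\eta^{[j]},\\
&x^{[0]}=\beta Rc,\qquad x^{[j+1]}=wR\,\eta^{[j]} .
\end{split}
\end{equation}
Only the terms with $j\le t$ contribute to $x_t$.

It follows that the error $x_*-\sum_{t<k}x_t$ is a sum of $O(1)$ \emph{words}
\[
\omega=Y_0D_{t_1}Y_1D_{t_2}\cdots Y_{j-1}D_{t_j}h,\qquad0\le j\le k .
\]
Here $h$ does not depend on the colors and $\|h\|=O(\|c\|)$. The $Y_i$ are polynomials in $C$ of degree at most $k$ with coefficients $O(1)$, and $\tau(Y_i)=0$ for $i\ge1$. A word of length $j=0$ is just a vector $h$.

We have $D_t=\mathrm{diag}(d_t(\chi_i))$, where $d_t(\chi)=p\,\mathbf 1_{\{\chi\equiv t\}}-1$. Let $\mathcal D$ be the space of functions on $\mathbb Z_p$ with the inner product of the uniform distribution. Let $\mathcal M$ be the space of $r\times r$ matrices with the inner product $\tau(Y^*Y')$. To the expression $\omega$ we assign the tensor
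\[
\bar\omega=Y_0\otimes d_{t_1}\otimes Y_1\otimes\cdots\otimes d_{t_j}\otimes h\ \in\ \bigoplus_{l\ge0}(\mathcal M\otimes\mathcal D)^{\otimes l}\otimes\mathbb C^r ,
\]
where the sum is orthogonal. A bar always denotes this assignment, extended term by term to sums of words.

\begin{lemma}\label{words}
If $C$ is flat, then any two words satisfy $\E\langle\omega,\omega'\rangle=\langle\bar\omega,\bar\omega'\rangle+o(1)\|h\|\|h'\|$.
\end{lemma}
\emph{Proof}. Consider first an alternating product $\Omega=N_1X_1N_2\cdots X_{l-1}N_l$ of fixed length. Suppose each $N_i$ is diagonal, with entries given by a bounded mean-zero function of the colors, and each $X_i$ is deterministic with entries $O(\delta_r)$.

An entry of $\E\Omega$ is a sum over index sequences $(i_1,\dots,i_l)$ with prescribed ends. By independence, a term vanishes if some index occurs only once. So a nonzero term has at most $l/2$ distinct indices. There are $O(r^{l/2-1})$ such terms in a diagonal entry and $O(r^{l/2-2})$ in an off-diagonal entry, and each is $O(\delta_r^{l-1})$. Bounding the absolute row and column sums gives
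\begin{equation}\label{alt}
\|\E\Omega\|=O(r^{-1/2}\log^{2l}r)=o(1).
\end{equation}

We now use induction on the length of the shorter word. If both lengths are zero, the claim is trivial. If exactly one is zero, it follows from \eqref{alt} and flatness. Otherwise write $\omega=Y_0D_t\omega_1$ and $\omega'=Y_0'D_{t'}\omega_1'$, and decompose
\[
Y_0^TY_0'=\tau(Y_0^TY_0')I+X,\qquad D_tD_{t'}=\langle d_t,d_{t'}\rangle I+N .
\]
The entries of $X$ are $O(\delta_r)$, and $N$ is given by a mean-zero function of the colors. Then
\[
\langle\omega,\omega'\rangle=\omega_1^TD_tXD_{t'}\omega_1'+\tau(Y_0^TY_0')\,\omega_1^TN\omega_1'+\tau(Y_0^TY_0')\langle d_t,d_{t'}\rangle\langle\omega_1,\omega_1'\rangle .
\]
All polynomials in $\omega_1$ and $\omega_1'$ have trace zero. Hence the first two terms are bounded multiples of expressions $h^T\Omega h'$, and \eqref{alt} applies to them. The induction hypothesis applies to the third. $\Box$

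Consequently,
\begin{equation}\label{cmp}
\Big(\E\Big\|x_*-\sum_{t<k}x_t\Big\|^2\Big)^{1/2}\le\Big\|x_*-\sum_{t<k}\bar x_t\Big\|+o(1)\|c\| .
\end{equation}

\subsection{The decay of the error}
In this subsection $K_1,K_2,K_3$ are independent of $k$, $r$ and $C$. Since $R-\theta I=(I-\theta(I-wC))R$, the second condition gives
\[
\tau(R^*R)-|\tau(R)|^2=\min_\theta\tau\big((R-\theta I)^*(R-\theta I)\big)\le F\,\tau(R^*R).
\]
Therefore $\tau(R)\ne0$ on the disc $|z|\le\nu$. By \eqref{defs} and \eqref{T},
\begin{equation}\label{gain}
|a|\le\frac K{\sqrt{1-F}},\qquad\tau(T^*T)=\frac{\tau(R^*R)}{|\tau(R)|^2}-1\le\frac F{1-F}.
\end{equation}

The characters $e_\zeta(\chi)=\zeta^{-\chi}$, $\zeta\in\U$, are orthonormal in $\mathcal D$, and $d_t=\sum_{\zeta\ne1}\zeta^te_\zeta$. So \eqref{lev} becomes
\begin{equation}\label{alias}
\bar\eta^{[j]}(z)=\sum_{\zeta\ne1}e_\zeta\otimes\bar s^{[j]}(\zeta z),\qquad\bar s^{[j+1]}=T\otimes\bar\eta^{[j]},\qquad\bar x^{[j+1]}=wR\otimes\bar\eta^{[j]} .
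\end{equation}
By induction, all these functions are analytic near the closed disc.

Fix $J$, and put $\varphi(z)=\sum_{j\le J}\|\bar s^{[j]}(z)\|^2$ and $\hat\varphi(z)=\sum_{\zeta\in\U}\varphi(\zeta z)$. From \eqref{gain} and \eqref{alias},
\[
\varphi\le\|s^{[0]}\|^2+\frac F{1-F}(\hat\varphi-\varphi),\qquad\text{and hence}\qquad\varphi\le\|s^{[0]}\|^2+F\hat\varphi .
\]
Sum the last inequality over the points $\zeta z$, at all of which $\hat\varphi$ has the same value. This gives
\[
\Big(1-\sum_{\zeta\in\U}F(\zeta z)\Big)\hat\varphi(z)\le\sum_{\zeta\in\U}\|s^{[0]}(\zeta z)\|^2 .
\]
By the third condition and compactness, $\hat\varphi\le K_1\|c\|^2$ on $|z|=\nu$, for every $J$. Then \eqref{alias} shows that $\sum_j\|\bar x^{[j]}(z)\|^2\le K_2^2\|c\|^2$ on this circle. Parseval's identity yields
\begin{equation}\label{dec}
\|\bar x_t\|\le K_2\nu^{-t}\|c\| .
\end{equation}

It remains to identify $\sum_t\bar x_t$. For $\zeta\in\U\setminus\{1\}$ we have $\beta(\zeta)=0$, and $T(\zeta)=0$ by the first condition. So $\bar s^{[j]}(\zeta)=0$ for all $j$. By \eqref{alias}, $\bar\eta^{[j]}(1)=0$ and $\bar x^{[j+1]}(1)=0$. Thus $\sum_{t\ge0}\bar x_t=x^{[0]}(1)=x_*$.

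Combining this with \eqref{cmp}, \eqref{dec} and $\|c\|\le(1+K)\|x_*\|$, we find that a cycle multiplies the root-mean-square error by at most $K_3\nu^{-k}+o(1)$. Given $\gamma>\nu^{-p}$, choose $k$ so that $2K_3\nu^{-k}\le\gamma^{k/p+1}$. Then choose $r_0$ so that Lemma \ref{flat} applies and the $o(1)$ term is at most $K_3\nu^{-k}$. The bound holds for every incoming error, and each cycle draws new colors. Conditioning on the earlier cycles gives \eqref{att}, and we have proved the following result.

\begin{theorem}\label{main}
If $w$ and the class $\mathcal C$ satisfy conditions 1--3 for some $\nu>1$, then every $\gamma>\nu^{-p}$ is attainable on $\mathcal C$ by the RS method.
\end{theorem}

\section{The choices of function $w$}\label{sec:3}
\subsection{Contractive iteration matrix}
Let $\|C\|\le q<1$. Take $w(z)=z\beta(z)$, which satisfies the first condition, and $F=q^2|w|^2$, which corresponds to $\theta=1$. For $\gamma\in(0,1)$ and $|z|=\nu=\gamma^{-1/p}$, the orthogonality of characters gives
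\begin{equation}\label{box}
\sum_{\zeta\in\U}|\zeta z\,\beta(\zeta z)|^2=\frac1p\sum_{t=1}^p\gamma^{-2t/p}\ \longrightarrow\ \int_0^1\gamma^{-2s}\,ds\qquad(p\to\infty).
\end{equation}
If $\gamma>\gamma_*(q)$, the third condition therefore holds for large $p$. By the maximum principle, $\max q|w|<1$ on the closed disc. Hence $R$ is uniformly bounded there, and the second condition holds too. Theorem \ref{main} now gives the next statement.

\begin{theorem}\label{two}
Let $0<q<1$. Every $\gamma>\gamma_*(q)$ is attainable on the class of all real matrices with $\|C\|\le q$. In particular, this applies to every GCP iteration satisfying \eqref{q} for which $n-\mathrm{rank}(B)\ge r_0(q,\gamma)$.
\end{theorem}

With $\lambda=\log(1/\gamma_*)$, equation \eqref{gs} reads $\gamma_*=q^2\sinh(\lambda)/\lambda$. Also $\gamma_*<q$, because the integral in \eqref{gs} is less than $\gamma_*^{-2}$. So $q^2<\gamma_*<q$ and $\gamma_*=q^2(1+O((1-q)^2))$. For example, $\gamma_*(0.9)\approx0.816$.

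\subsection{Symmetric or skew-symmetric iteration matrix}
For $\sigma=\pm1$ and $0<\mu<1$, let $\mathcal C_\sigma(\mu)$ be the class of real matrices with
\[
C^T=\sigma C,\qquad\|C\|\le\frac{2\mu}{1+\sigma\mu^2}.
\]
Cases (b) and (c) of Section \ref{sec:1} correspond to $\sigma=-1$ and $\sigma=1$. Put $\Phi(y)=4y/(1+y)^2$, which is strictly increasing on $[0,1]$.

\begin{lemma}\label{jou}
Let $\phi$ satisfy the first condition of Section \ref{sec:2}, with $\mu|\phi|<1$ on $|z|\le\nu$. If $\sum_{\zeta\in\U}\Phi(\mu^2|\phi(\zeta z)|^2)<1$ for $|z|=\nu$, then every $\gamma>\nu^{-p}$ is attainable on $\mathcal C_\sigma(\mu)$.
\end{lemma}
\emph{Proof}. The function $w=(1+\sigma\mu^2)\phi/(1+\sigma\mu^2\phi^2)$ satisfies the first condition. Put $\xi=\sqrt\sigma\,\mu\phi(z)$. The matrix $I-wC$ is normal, and its eigenvalues have the form $(1+\xi^2-2\xi t)/(1+\xi^2)$ with $t\in[-1,1]$. Hence $\|R\|\le2/(1-|\xi|)^2$.

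Let $\xi\ne0$ and $t_0=(\xi+\xi^{-1})/2$. The eigenvalues of $I-\theta(I-wC)$ are the values $L(t)$ of an affine function with $L(t_0)=1$, and every such function occurs for some $\theta$. The constraint on $L$ reads
\[
(t_0+1)L(1)-(t_0-1)L(-1)=2 .
\]
By aligning the arguments of the two terms, we can satisfy it with
\[
|L(1)|=|L(-1)|=\frac2{|t_0+1|+|t_0-1|}=\frac{2|\xi|}{1+|\xi|^2}.
\]
By convexity, this number bounds $|L|$ on $[-1,1]$. If $\xi=0$, take $\theta=1$. So the second condition holds with $F=\Phi(|\xi|^2)$, and Theorem \ref{main} applies. $\Box$

The next lemma replaces the sum of values of $\Phi$ by two quantities that can be computed exactly.

\begin{lemma}\label{sym}
For finitely many numbers $y_i\ge0$, put $E_1=\sum_iy_i$ and $E_2=\sum_{i<j}y_iy_j$. If $1-E_1>\sqrt{18E_2}$, then $\sum_i\Phi(y_i)<1$.
\end{lemma}
\emph{Proof}. Let $Y=(\sum_iy_i^2)^{1/2}$, so that $y_i\le Y\le E_1<1$. By convexity, $(1+y)^{-2}\le1-y(2+Y)/(1+Y)^2$ on $[0,Y]$. Hence
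\[
\sum_i\Phi(y_i)\le4(E_1-Y)+\Phi(Y).
\]
Suppose the right-hand side is at least $1$. Since $\Phi(E_1)<1$, there is $Y_0\in[Y,E_1)$ with $4(E_1-Y_0)+\Phi(Y_0)=1$. Write $Y_0=(1-t)/(1+t)$ with $0<t\le1$. Then $E_1=Y_0+t^2/4$. Using $2E_2=E_1^2-Y^2$, we obtain
\[
18E_2-(1-E_1)^2\ge9(E_1^2-Y_0^2)-(1-E_1)^2=\frac{t^2(1-t)^2(1+4t+t^2)}{2(1+t)^2}\ge0,
\]
which contradicts the hypothesis. $\Box$

We build $\phi$ from the function
\begin{equation}\label{psi}
\psi(z)=z\beta(z)\,\frac{\beta(z)+\alpha_1(1-z^p)}{1+\alpha_2(1-z^p)},\qquad(\alpha_1,\alpha_2)=\Big(\frac18,\frac1{15}\Big)\ \text{ or }\ \Big(\frac12,\frac9{16}\Big),
\end{equation}
which is analytic near the closed unit disc.

\begin{lemma}\label{fil}
For both pairs in \eqref{psi} and all sufficiently large $p$, we have $|\psi(z)|\le1$ and $\sum_{\zeta\in\U}\Phi(|\psi(\zeta z)|^2)\le1$ for $|z|=1$.
\end{lemma}
\emph{Proof}. Let $z=e^{2i\vartheta}$, $s=\sin^2p\vartheta$ and $b_\zeta=|\beta(\zeta z)|^2$. The identity $|1+t(1-z)|^2=1+t(1+t)|1-z|^2$, valid for real $t$, gives
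\[
y_\zeta:=|\psi(\zeta z)|^2=\frac{b_\zeta^2+A_1s\,b_\zeta}{1+A_2s},\qquad A_1=4\alpha_1\Big(\alpha_1+\frac1p\Big),\quad A_2=4\alpha_2(1+\alpha_2).
\]
If $s=0$, one $y_\zeta$ equals $1$ and the others vanish, so the claim holds.

For $s>0$, the $b_\zeta$ are the numbers $sp^{-2}\csc^2(\vartheta+j\pi/p)$, $0\le j<p$. Start from $\sum_j\csc^2(\vartheta+j\pi/p)=p^2\csc^2p\vartheta$, and differentiate repeatedly using $(\csc^{2l})''=2l(2l+1)\csc^{2l+2}-4l^2\csc^{2l}$. This shows that $\pi_l=\sum_\zeta b_\zeta^l$ is a polynomial in $s$ of degree at most $l-1$ with constant term $1$. We have $\pi_1=1$ and, coefficientwise as $p\to\infty$,
\[
\pi_2\to1-\tfrac23s,\qquad\pi_3\to1-s+\tfrac2{15}s^2,\qquad\pi_4\to1-\tfrac43s+\tfrac25s^2-\tfrac4{315}s^3 .
\]
For the numbers $y_\zeta$,
\[
\begin{split}
(1+A_2s)(1-E_1)&=1-\pi_2+(A_2-A_1)s,\\
2(1+A_2s)^2E_2&=(\pi_2^2-\pi_4)+2A_1s(\pi_2-\pi_3)+A_1^2s^2(1-\pi_2).
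\end{split}
\]
The first polynomial is divisible by $s$. The second is divisible by $s^2$, because all $y_\zeta$ but one are $O(s^2)$ as $s\to0$. Therefore, uniformly in $s\in(0,1]$ as $p\to\infty$,
\[
\begin{split}
\frac{(1+A_2s)(1-E_1)}s&=\frac23-A_1+A_2+o(1),\\
\frac{(1+A_2s)^2E_2}{s^2}&=\frac1{45}+\frac{A_1}3+s\Big(\frac2{315}-\frac{2A_1}{15}+\frac{A_1^2}3\Big)+o(1).
\end{split}
\]
For the first pair, $A_1\to1/16$ and $A_2=64/225$. The first limit exceeds $0.888$, the second is at most $31/720$, and $0.888^2>18\cdot31/720=0.775$.

For the second pair, $A_1\to1$ and $A_2=225/64$. The first limit is $611/192$, the second is at most $59/105$, and $(611/192)^2>10.12>18\cdot59/105$.

In both cases $1-E_1>\sqrt{18E_2}$ for all $s\in(0,1]$ when $p$ is large. Then $y_\zeta\le E_1<1$, and Lemma \ref{sym} gives the bound on the sum. $\Box$

Now let $\lambda>0$, $z_0=e^{-\lambda/p}$ and $\nu=1/z_0$. The Blaschke product
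\[
\mathcal B(z)=\frac{z^p-z_0^p}{1-z_0^pz^p}\cdot\frac{1-z_0z}{z-z_0}
\]
has real coefficients and modulus one on the unit circle. It vanishes at $\zeta z_0$ for $\zeta\in\U\setminus\{1\}$, and $\mathcal B(z_0)=p\sinh(\lambda/p)/\sinh\lambda$. Since $\beta(z_0)\to(1-e^{-\lambda})/\lambda$ as $p\to\infty$,
\[
\psi(z_0)\mathcal B(z_0)\to e^{-\lambda}\Theta(\lambda),\qquad\Theta(\lambda)=\frac{\tanh(\lambda/2)}{\lambda/2}\cdot\frac{1+\alpha_1\lambda}{1+\alpha_2(1-e^{-\lambda})}.
\]
Suppose that
\begin{equation}\label{crit}
\mu<e^{-\lambda}\Theta(\lambda).
\end{equation}
For large $p$, the function $\phi(z)=\psi(z_0z)\mathcal B(z_0z)/(\psi(z_0)\mathcal B(z_0))$ satisfies the first condition. On $|z|=\nu$ we have $\mu|\phi(z)|=\varrho|\psi(z_0z)|$, with the constant $\varrho=\mu/(\psi(z_0)\mathcal B(z_0))<1$. Lemma \ref{fil}, the maximum principle and the strict monotonicity of $\Phi$ then verify the hypotheses of Lemma \ref{jou}. Inequality \eqref{crit} persists when $\lambda$ is slightly increased. Hence \emph{\eqref{crit} implies that some $\gamma<e^{-\lambda}$ is attainable on $\mathcal C_\sigma(\mu)$.}

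We first apply this with $\lambda=\log(1/\mu)$. Then \eqref{crit} says $\Theta(\lambda)>1$, which is equivalent to
\[
\coth(\lambda/2)-2/\lambda+\alpha_2(1+e^{-\lambda})<2\alpha_1 .
\]
As $t\coth t\le1+t^2/3$, it suffices that $\lambda/6+\alpha_2(1+e^{-\lambda})<2\alpha_1$. The left-hand side is convex in $\lambda$. For the first pair, its values at $\lambda=0$ and $\lambda=0.9$ are below $0.244<1/4$. For the second pair, its values at $\lambda=0.9$ and $\lambda=2$ are below $0.973<1$. This covers $0<\lambda\le2$.

For $\lambda\ge2$ we use $\phi=z\beta$ and $\nu=\gamma^{-1/p}$ instead. By \eqref{box} and $\Phi(y)\le4y$, Lemma \ref{jou} applies for large $p$ if $4\mu^2\int_0^1\gamma^{-2s}ds<1$. At $\gamma=\mu$ this expression equals $2(1-\mu^2)/\lambda<1$. So the inequality also holds for some $\gamma<\mu$.

Finally, let $\mu\ge19/21$ and $\lambda=1.05\log(1/\mu)$, so that $\lambda<0.106$. For the first pair,
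\[
\log\Theta(\lambda)\ge-\frac{\lambda^2}{12}+\frac\lambda8-\frac{\lambda^2}{128}-\frac\lambda{15}\ge\lambda\Big(\frac7{120}-\frac\lambda{10}\Big)>\frac\lambda{21}=\lambda-\log\frac1\mu ,
\]
which is \eqref{crit}. We collect these conclusions in a theorem.

\begin{theorem}\label{cheb}
For $\sigma=\pm1$ and every $\mu\in(0,1)$, some $\gamma<\mu$ is attainable on $\mathcal C_\sigma(\mu)$. If $\mu\ge19/21$, then $\gamma=\mu^{1.05}$ is attainable. Thus, in cases (b) and (c) with $n-\mathrm{rank}(B)\ge r_0(\mu)$, the RS method has a convergence factor per unit strictly below the Chebyshev factor $\mu$. The factor is at most $\mu^{1.05}$ when $\rho\ge10$ or $\kappa\ge400$, respectively.
\end{theorem}

\section{Optimality of the factor $\gamma_*$}\label{sec:4}
An \emph{$(N,\ell)$-algorithm} knows $q$ and $c$ and makes at most $N$ calls. In call $i$ it chooses $z_i\in\R^r$ and $V_i\in\R^{r\times r_i}$, and receives $V_i^TCz_i$. The total cost is restricted by $\sum_ir_i\le\ell r$. The choices and the output $\hat x$ are arbitrary measurable functions of the earlier answers and of internal randomness. The number $N$ is arbitrary, but it stays fixed as $r\to\infty$.

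This model contains any fixed number of steps of the RS method, of a Krylov method based on $C$, or of an explicit block sweep with a fixed number of blocks.

We normalize $\|c\|=1$ and consider an arbitrary sequence of such algorithms. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability. Let $\xi_j$ be the sum of $j$ independent uniform variables on $[0,1]$, with $\xi_0=0$. We begin with a Gaussian matrix, which is not itself in the required class.

\begin{lemma}\label{gauss}
Let $C=qG$, where $G$ has independent $N(0,1/r)$ entries. For fixed $J$, put $x=\sum_{j\le J}C^jc$. Then $\|x\|^2=\sum_{j\le J}q^{2j}+o_P(1)$, and the output of an $(N,\ell)$-algorithm satisfies
\[
\|\hat x-x\|^2\ge\sum_{j\le J}q^{2j}\Pr(\xi_j>\ell)-o_P(1).
\]
\end{lemma}
\emph{Proof}. Each step of the Arnoldi process for $G$ and $c$ multiplies $G$ by a new orthonormal vector, and so produces an independent $N(0,I/r)$ vector. Hence the Gram matrix of $c,Gc,\dots,G^Jc$ is $I+o_P(1)$. This proves the first claim.

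Condition on the internal randomness. Let $\mathcal F_i$ be generated by the first $i$ answers. In this proof, a subscript $i$ on $G$, $x$ or $y$ denotes conditional expectation given $\mathcal F_i$. Let
\[
\mathcal E_i=\mathrm{span}\{hz_l^T:\ h\in\mathrm{range}(V_l),\ l\le i\},\qquad n_i=\dim\mathcal E_i\le\ell r ,
\]
and let $\Pi_i$ be the orthogonal projector onto $\mathrm{span}(z_1,\dots,z_i)$. These objects are $\mathcal F_{i-1}$-measurable, and $E=E\Pi_i$ for $E\in\mathcal E_i$. By successive Gaussian conditioning, $G_i$ is the Frobenius projection of $G$ onto $\mathcal E_i$. Given $\mathcal F_i$, the matrix $\sqrt r(G-G_i)$ is standard Gaussian on $\mathcal E_i^\perp$.

All moments of $\|G\|$ are bounded. The conditional Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{poin}
\E\big(h^T(x-x_i)\big)^2=O(1/r)\quad\text{for every $\mathcal F_i$-measurable unit vector } h .
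\end{equation}

Define the nondecreasing function $\Psi_J(t)=\sum_{j\le J}q^{2j}\Pr(\xi_j\le t)$. We prove by induction on $J$ that
\begin{equation}\label{ind}
\|x_i\|^2\le\Psi_J(n_i/r)+o_P(1),\qquad0\le i\le N .
\end{equation}
The case $J=0$ is clear. For $J\ge1$ write $x=c+qGy$, where $y$ is the corresponding sum with $J-1$ in place of $J$.

\emph{Step 1.} Gaussian integration by parts gives
\[
\E[(G-G_i)y\mid\mathcal F_i]=\frac1r\,\E\Big[\sum_EE\,\partial_Ey\ \Big|\ \mathcal F_i\Big],
\]
where $E$ runs over an orthonormal basis of $\mathcal E_i^\perp$. The derivative $\partial_Ey$ is a fixed linear combination of terms $G^jEG^lc$.

Over an orthonormal basis of all matrices, $\sum_EEYE=Y^T$. Over an orthonormal basis of $\mathcal E_i$, Bessel's inequality gives $\sum_E\|E^Th\|^2\le N\|h\|^2$ and $\sum_E\|Eh\|^2\le r\|h\|^2$. For that basis, Cauchy--Schwarz then gives $\|\sum_EEYE\|\le\sqrt{Nr}\,\|Y\|$. Subtracting the two sums, we obtain
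\[
x_i=c+qG_iy_i+o_P(1).
\]

\emph{Step 2.} Since $\mathrm{rank}(\Pi_l)\le N$, estimate \eqref{poin} for $y$ and Jensen's inequality give
\begin{equation}\label{stale}
\Pi_l(y_i-y_{l-1})=o_P(1)\qquad(i\ge l-1).
\end{equation}
The increment $\Delta_l=G_l-G_{l-1}$ satisfies $\Delta_l=\Delta_l\Pi_l$ and $\E\|\Delta_l\|_F^2\le\ell$. So $G_iy_i=\sum_{l\le i}\Delta_ly_{l-1}+o_P(1)$.

Given $\mathcal F_{l-1}$, the vector $\Delta_ly_{l-1}$ is centered Gaussian with covariance $\Gamma_l/r$, where
\[
\Gamma_l=\sum_E(Ey_{l-1})(Ey_{l-1})^T
\]
and $E$ runs over an orthonormal basis of $\mathcal E_l\ominus\mathcal E_{l-1}$. For any orthonormal family of matrices, Bessel's inequality shows that the matrix with columns $Eh$ has norm at most $\|h\|$. In particular $\|\Gamma_l\|\le\|y_{l-1}\|^2$, which is bounded in probability. By Chebyshev's inequality, $\|\Delta_ly_{l-1}\|^2=\tau(\Gamma_l)+o_P(1)$, and the inner products of $\Delta_ly_{l-1}$ with $c$ and with the earlier increments are $o_P(1)$. Thus
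\begin{equation}\label{tr}
\|x_i\|^2=1+q^2\tau(\Omega_i)+o_P(1),\qquad\Omega_i=\Gamma_1+\dots+\Gamma_i .
\end{equation}

\emph{Step 3.} By \eqref{stale} and the same Bessel bound, replacing $y_0,\dots,y_{l-1}$ by $y_{l-1}$ changes $\Omega_l$ by $o_P(1)$ in norm. Applying that bound to the whole basis of $\mathcal E_l$, and then the induction hypothesis, gives
\[
\|\Omega_l\|\le\|y_{l-1}\|^2+o_P(1)\le\Psi_{J-1}(n_{l-1}/r)+o_P(1).
\]
For $1\le j\le\min(r,n_i)$, choose $l$ with $n_{l-1}\le n_i-j<n_l$. Then $\mathrm{rank}(\Omega_i-\Omega_l)\le n_i-n_l<j$. By interlacing, the $j$th largest eigenvalue of $\Omega_i$ is at most
\[
\|\Omega_l\|\le\Psi_{J-1}((n_i-j)/r)+o_P(1).
\]
The error term is uniform in $j$, since $l$ takes at most $N$ values. The remaining eigenvalues vanish. Inserting these bounds in \eqref{tr} gives
\[
\|x_i\|^2\le1+q^2\int_0^1\Psi_{J-1}(n_i/r-s)\,ds+o_P(1)=\Psi_J(n_i/r)+o_P(1),
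\]
which is \eqref{ind}.

Finally, apply \eqref{poin} in the directions of $\hat x-x_N$ and of $x_N$. This yields
\[
\|\hat x-x\|^2\ge\|x-x_N\|^2-o_P(1)=\|x\|^2-\|x_N\|^2-o_P(1),
\]
and \eqref{ind} completes the proof. $\Box$

We next transfer the bound to a matrix whose norm is close to $q$.

\begin{lemma}\label{haar}
Fix $0<\delta<1$. Lemma \ref{gauss} remains true if $G$ is replaced by $G_\delta=\sqrt{1-\delta^2}\,O+\delta G'$, where $O$ is Haar orthogonal and $G'$ is an independent copy of $G$.
\end{lemma}
\emph{Proof}. The pair $(\hat x,x)$ can be computed from $N'=N+J$ whole products with adaptively chosen vectors. By orthogonalizing and padding, we may take these vectors to be orthonormal.

Suppose the law of a matrix is invariant under right orthogonal multiplication. Given its first columns, the remaining columns have the same invariance. By induction, the $N'$ adaptive products then have the joint law of the first $N'$ columns. Both $G$ and $G_\delta$ are invariant in this sense. So in both cases $(\hat x,x)$ is distributed as one and the same function of the first $N'$ columns and the internal randomness. Let $\mathcal P$ and $\mathcal P_\delta$ be the laws of these columns.

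Let $X$ and $X'$ be independent with law $\mathcal P$, and put $X_0=X(X^TX)^{-1/2}$. Then $\sqrt{1-\delta^2}X+\delta X'$ has law $\mathcal P$, and $\sqrt{1-\delta^2}X_0+\delta X'$ has law $\mathcal P_\delta$. By the convexity of relative entropy,
\[
\mathrm{KL}(\mathcal P_\delta\,\|\,\mathcal P)\le\frac r{2\delta^2}\E\|X-X_0\|_F^2\le\frac r{2\delta^2}\E\|X^TX-I\|_F^2=\frac{N'(N'+1)}{2\delta^2}.
\]
This bound does not depend on $r$. Every event $\mathcal A$ satisfies $\mathcal P_\delta(\mathcal A)\log(1/\mathcal P(\mathcal A))\le\mathrm{KL}(\mathcal P_\delta\|\mathcal P)+\log2$. Hence events whose probability tends to zero for $G$ also have probability tending to zero for $G_\delta$. $\Box$

Let $j_\ell$ be the first $j$ with $\xi_j>\ell$. By \eqref{gs}, the sequence $q^{2j}\gamma_*^{-2\xi_j}$ is a martingale with mean one. It is bounded up to time $j_\ell$, and $\xi_{j_\ell}<\ell+1$ almost surely. Optional stopping gives
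\begin{equation}\label{wald}
\frac{\sum_{j\ge0}q^{2j}\Pr(\xi_j>\ell)}{\sum_{j\ge0}q^{2j}}=\E\,q^{2j_\ell}>\gamma_*(q)^{2(\ell+1)} .
\end{equation}
Choose $\delta$ so small that the strict inequality survives when $q$ is replaced on the left by $q'=q/(1+3\delta)$. With probability tending to one, $\|G'\|\le3$, and then $\|q'G_\delta\|\le q$. Put $C=q'G_\delta$ on this event and $C=0$ otherwise.

We have $\|x_*-\sum_{j\le J}C^jc\|\le q^{J+1}/(1-q)$. Applying Lemma \ref{haar} with $q'$ and a sufficiently large $J$, and using the slack in \eqref{wald}, we arrive at the lower bound.

\begin{theorem}\label{low}
Fix $q\in(0,1)$, $\ell>0$ and $N$. There are random $r\times r$ matrices $C$ with $\|C\|\le q$ such that, for any fixed $c\ne0$, every $(N,\ell)$-algorithm satisfies
\[
\|\hat x-x_*\|\ge\gamma_*(q)^{\ell+1}\|x_*\|
\]
with probability tending to one as $r\to\infty$, uniformly over the algorithms. Together with Theorem \ref{two}, this shows that $\gamma_*(q)$ is the infimum of the worst-case convergence factors per unit on the class $\|C\|\le q$, among algorithms whose number of calls does not grow with $r$.
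\end{theorem}

These matrices occur as GCP iteration matrices for every $B$ and every symmetric positive definite $P$. Indeed, $W=P-PZCZ^TP$ is positive definite, satisfies $\|P^{-1/2}(P-W)P^{-1/2}\|\le q$, and gives the matrix $C$ in \eqref{red}.

\section{Conclusion}\label{sec:5}
In large dimension and per scalar product, randomized sweeps accelerate every constraint preconditioning iteration satisfying \eqref{q}. For algorithms with a bounded number of partial products, the best worst-case factor on this class is exactly $\gamma_*(q)$. So the factor two known for consistently ordered matrices extends, as $q\to1$, to all contractions, and it cannot be exceeded in that model. For symmetric and skew-symmetric iteration matrices, the same method is faster than the Chebyshev rate, which limits Krylov methods in the worst case.

Two questions are left open. We have not determined the optimal factor on $\mathcal C_\sigma(\mu)$, and the exponent $1.05$ comes from a function chosen for ease of verification. Also, the moment argument requires a very large threshold $r_0$, and we report no numerical experiments. A threshold polynomial in $\rho$ or $\kappa$, and a version that preserves sparsity, would be needed before the method could be recommended for discretized flow problems.

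\end{document}
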